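# Adapting between Sobolev and Fourier classes can cost a power of $n$ in pointwise density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a density at a point over the $\mathbb L_r$ Sobolev classes $W(\alpha,r,L)$, $1<r<\infty$, and the classes $M(\beta,p,L)$ defined by a weighted $\mathbb L_p$ norm of the Fourier transform. Butucea showed that adaptation on either scale, with $p\ge2$, costs a logarithmic factor. We allow all $p>0$ and describe, up to constants, all the rates that one estimator can attain on any finite family of these classes. If $p<1$ and $r>2$, then for suitable $\alpha,\beta$ the cost is a power of $n$. No such loss occurs if $p\ge1$ or $r\le2$. For densities supported by a fixed, sufficiently long interval, the critical value of $r$ is $4$ instead of $2$. On the scale $M$ alone the cost remains logarithmic, but for $p<1$ both the optimal rate and the power of the logarithm take a new form.

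Keywords: nonparametric density estimation, adaptive rates, Sobolev classes, non-convex classes, power sums

## 1 Introduction

### 1.1 Adaptivity

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R$. The target is $f(x_0)$, and by translation we take $x_0=0$. Fix $q\ge1$. The **maximal risk** of an estimator $\hat f_n$ over a class $H$, normalized by $\rho>0$, is
$$\mathcal R_n(\hat f_n,\rho,H)=\sup_{f\in H}\rho^{-q}E_f|\hat f_n-f(0)|^q .$$
A sequence $\varphi_n$ is an **optimal rate** over $H$ if $\inf_{\hat f_n}\mathcal R_n(\hat f_n,\varphi_n,H)$ stays between two positive constants for large $n$. Given a finite family $\mathcal H$ of classes, we call rates $(\rho_{n,H})_{H\in\mathcal H}$ **attainable** if some estimator satisfies
$$\limsup_{n\to\infty}\ \max_{H\in\mathcal H}\mathcal R_n(\hat f_n,\rho_{n,H},H)<\infty .$$

Write $\mathcal Ff(t)=\int f(x)e^{-itx}dx$. We consider two scales of classes of continuous densities, with $L>0$:
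$$W(\alpha,r,L)=\Big\{f:\ \int|f^{(\alpha)}|^r\le L^r\Big\},\qquad \alpha=1,2,\dots,\quad 1<r<\infty,$$
$$M(\beta,p,L)=\Big\{f:\ \int|\mathcal Ff(t)|^p|t|^{p\beta}dt\le L^p\Big\},\qquad 0<p<\infty,\quad \beta>\max(0,1-1/p).$$
Derivatives are taken in the weak sense. For $p<1$ the second condition is not convex. It says that the high frequencies of $f$ are sparse.

Butucea [3] studied the two scales separately, with $p\ge2$. She found adaptive rates of the same form $(\log n/n)^{s/(2s+1)}$ on both, where $s$ is an effective smoothness. She also remarked that the scales can be compared only through the Hausdorff–Young inequality, which requires $r\le2$. We ask how far her conclusion extends when $p$ is arbitrary and the statistician does not know which scale contains $f$.

It extends to both scales together as long as $p\ge1$ or $r\le2$. When $p<1$ and $r>2$, it fails for suitable smoothness parameters. For example,

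> the optimal rate is $n^{-5/13}$ over $W(2,3,L)$ and over $M(2/3,1/3,L)$, but it is $n^{-4/11}$ over their union.

The reason is that a narrow bump at $0$ can be completed by a long train of much smaller bumps so that the whole has a sparse spectrum. The train alone is smooth in $\mathbb L_r$. We thus get a density in $M$ and a density in $W$ which differ only by the central bump.

### 1.2 Previous results

The logarithmic cost of pointwise adaptation was discovered by Lepskii [15]; see also Brown and Low [2]. Optimal rates over the convex classes $M(\beta,p,L)$ go back to Donoho and Low [9]. After [3], exact constants were obtained for $\mathbb L_2$ Sobolev densities by Butucea [4]. In Gaussian white noise they were obtained by Tsybakov [16] for Sobolev classes, and by Klemelä and Tsybakov [14] for classes defined by general seminorms. All these classes are convex.

Cai and Low [5], [6] developed a general theory for finitely many convex classes in white noise, based on between-class moduli of continuity. They were aware that adaptation can cost a power of $n$: in Example 2 of [6] the smoothness differs on the two sides of $x_0$. Our classes are invariant under translations and reflections, and their theory does not cover $p<1$. The form of Theorem 2.1 below, and the reduction of a pair of classes to their union, are inspired by [6].

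The closest results for non-convex classes concern the sum of the coordinates of a Gaussian mean. Collier, Comminges and Tsybakov [7] found the optimal rate over $\ell_p$ balls, $p\le1$. With Verzelen [8], they found the adaptive rate for unknown sparsity. For a single class $M(\beta,p,L)$ with $p<1$, we carry their sparse prior and their thresholding over to the density model. Shrinkage of the empirical characteristic function has been used for global loss, for instance by Efromovich [10].

To our knowledge, the pointwise rates for $p<1$ and the interaction between the two scales are new. The main lower bound uses a result of Andersson [1] on Turán's power sums, itself based on an estimate of Katz [13].

## 2 Results

We treat two setups at once.

* **Setup I.** There is no restriction on the support.
* **Setup II.** All classes are restricted to densities vanishing outside $[-A,A]$. Here $A\ge A_0$ is fixed, and $A_0$, given in Section 4, depends on the finitely many classes under consideration.

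Put $\kappa(s)=s/(2s+1)$. To each class $H$ we assign an effective smoothness $s(H)$ and a function $\Psi_{n,H}(z)$ of $z\ge1$:

| $H$ | $s(H)$ | $\Psi_{n,H}(z)$ |
|---|---|---|
| $W(\alpha,r,L)$ | $\alpha-1/r$ | $(z/n)^{\kappa(s(H))}$ |
| $M(\beta,p,L)$, $p\ge1$ | $\beta-1+1/p$ | $(z/n)^{\kappa(s(H))}$ |
| $M(\beta,p,L)$, $p<1$ | $\beta+(1-p)/(2p)$ | $z^{\kappa(p\beta)}\,n^{-\kappa(s(H))}$ |

Let
$$\varphi_{n,H}=\Psi_{n,H}(1),\qquad \psi_{n,H}=\Psi_{n,H}(\log n).$$

A pair formed by $W(\alpha,r,L)$ and $M(\beta,p,L')$ is called **mixed** if $r>2$ and $p<1$. For such a pair define
$$s_*=\frac{(1-p)a+p\beta}{2-p},\qquad a=\begin{cases}\alpha r/(r-1)&\text{in Setup I,}\\ 2\alpha&\text{in Setup II.}\end{cases}\tag{2.1}$$
For any two classes, possibly equal, put
$$\Psi_{n,H,G}(z)=\begin{cases}\max\{\Psi_{n,H}(z),\Psi_{n,G}(z),(z/n)^{\kappa(s_*)}\}&\text{if the pair is mixed,}\\ \max\{\Psi_{n,H}(z),\Psi_{n,G}(z)\}&\text{otherwise.}\end{cases}$$

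### 2.1 The adaptive procedure

To simplify the notation, we describe and analyse the estimators for a sample of size $2n$. Replacing $n$ by $\lfloor n/2\rfloor$ changes only the constants.

Let $\phi(t)=E_f\cos(tX_1)$. Let $\phi_1(t)$ and $\phi_2(t)$ be the averages of $\cos(tX_i)$ over the two halves of the sample. Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $T\ge1$ and $\tau_0\ge n^{-1/2}$, set $w(t)=1$ if $|t|\le T$. For $|t|\ge T$ set
$$\tau(t)=\tau_0\log^2(e|t|/T),\qquad w(t)=1-\big(1-\chi(t/T)\big)\,\chi\big(\phi_1(t)/\tau(t)\big).$$
The weight $w$ takes values in $[0,1]$ and has compact support. Our basic estimator is
$$\hat f_{T,\tau_0}=\frac1{2\pi}\int w(t)\phi_2(t)\,dt.\tag{2.2}$$
It keeps all low frequencies, and those high frequencies at which $\phi_1$ is large. The choice $w(t)=\chi(t/T)$ gives a kernel estimator, denoted by $\hat f_{T,\infty}$.

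Given $\Lambda>0$, we select $T$ by Lepskii's method [15]. Let $\mathcal T$ be the set of powers of $2$ between $\exp((\log n)^{2/3})$ and $n/(2q\log n)$. Put $\sigma_T=(2qT\log n/n)^{1/2}$, and let $\tilde f_T$ be $\hat f_{T,n^{-1/2}}$ truncated to $[0,\Lambda]$. With a constant $C_0=C_0(\Lambda)$ specified in Section 3.2, define
$$\hat T=\min\{T\in\mathcal T:\ |\tilde f_T-\tilde f_{T'}|\le2eC_0\sigma_{T'}\ \text{for all }T'\ge T\text{ in }\mathcal T\},\qquad f_n^*=\tilde f_{\hat T}.\tag{2.3}$$

### 2.2 Statement of results

All statements hold in both setups.

**Theorem 2.1** *Let $\mathcal H$ be a finite family of classes from the two scales, and let $0<\rho_{n,H}\le1$. The rates $(\rho_{n,H})_{H\in\mathcal H}$ are attainable if and only if there is $c>0$ such that, for all large $n$ and all $H,G\in\mathcal H$ (possibly equal) with $\rho_{n,H}\ge\rho_{n,G}$,*
$$\rho_{n,H}\ \ge\ c\,\Psi_{n,H,G}\Big(1+\log\frac{\rho_{n,H}}{\rho_{n,G}}\Big).\tag{2.4}$$
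*In particular, the optimal rate is $\varphi_{n,H}$ over $H$ and $\Psi_{n,H,G}(1)$ over $H\cup G$.*

**Theorem 2.2** *Let $W=W(\alpha,r,L)$ and $M=M(\beta,p,L')$.*

1. *Suppose that the pair is mixed and $s_*<\min(s(W),s(M))$. Then the optimal rate over $W\cup M$ is $n^{-\kappa(s_*)}$. With $\psi_n^*=(\log n/n)^{\kappa(s_*)}$, both*
$$(\rho_{n,W},\rho_{n,M})=(\varphi_{n,W},\psi_n^*)\qquad\text{and}\qquad(\rho_{n,W},\rho_{n,M})=(\psi_n^*,\varphi_{n,M})$$
*are attainable. No estimator has rate $n^{-\kappa(s_*)-\varepsilon}$, $\varepsilon>0$, on one of the classes and rate $o(\psi_n^*)$ on the other.*
2. *Fix $r,p,L,L'$. There exist $\alpha,\beta$ for which the optimal rate over $W\cup M$ is slower than both $\varphi_{n,W}$ and $\varphi_{n,M}$ if and only if*
$$p<1,\ r>2\quad\text{in Setup I},\qquad\qquad p<1,\ r>4\quad\text{in Setup II}.$$

In the example of Section 1.1, which is in Setup I, we have $s(W)=s(M)=5/3$, $a=3$ and $s_*=4/3$.

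**Theorem 2.3**

1. *The estimator (2.3), which depends only on $q$ and $\Lambda$, satisfies*
$$\limsup_{n\to\infty}\mathcal R_n\big(f_n^*,\psi_{n,H},H\cap\{\|f\|_\infty\le\Lambda\}\big)<\infty$$
*for every class $H=M(\beta,p,L)$, and for every class $H=W(\alpha,r,L)$ with $r\le2$.*
2. *For any classes $H,G$ and any $\varepsilon>0$, no estimator has rate $n^{-\varepsilon}\varphi_{n,H}$ on $G$ and rate $o(\psi_{n,H})$ on $H$.*

Every class is uniformly bounded (Lemma 3.1), so the restriction in part 1 is void when $\Lambda$ is large enough for the class. The bound on the risk may depend on $H$.

**Remark 2.4** For $p<1$ the adaptive rate on the scale $M$ is therefore
$$(\log n)^{\frac{p\beta}{2p\beta+1}}\;n^{-\frac12+\frac{p}{2(2p\beta+1)}}.$$
The power of $n$ is slower than the one obtained by continuing the formula of [3], [9] to $p<1$. The power of the logarithm is smaller than the exponent of $1/n$, whereas in [3] the two are equal. The formulas of [3] remain valid exactly for $p\ge1$.

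**Remark 2.5** Take a mixed pair with $s(W)=s(M)>s_*$. Passing from one of the two rates in Theorem 2.2 to the other, the gain on one class is exactly the loss on the other. Hence neither is an adaptive rate in the sense of [3, Definition 2.1] and [16].

Section 3 contains the upper bounds and Section 4 the lower bounds. The remaining assertions are deduced in Section 5.

## 3 Upper bounds

We write $\|Y\|_{(z)}=(E_f|Y|^z)^{1/z}$, $\xi=\phi_1-\phi$, and $|S|$ for the Lebesgue measure of a set $S$. Unless stated otherwise, constants may depend on $q$ and on the classes, but not on $n,f,T,\tau_0$ or $z$.

### 3.1 Auxiliary results

**Lemma 3.1** *On each class $H$, $\|\mathcal Ff\|_1$ and $\|f\|_\infty$ are uniformly bounded, and $f(0)=(2\pi)^{-1}\int\phi$. Moreover, for $f\in H$ and $T\ge1$:*

1. *If $H=M(\beta,p,L)$ with $p\ge1$, or $H=W(\alpha,r,L)$ with $r\le2$, then $\int_{|t|\ge T}|\mathcal Ff|\le CT^{-s(H)}$.*
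2. *If $H=M(\beta,p,L)$ with $p<1$, then $\int_{|t|\ge T}\min(|\mathcal Ff|,\tau)\le C\tau_0^{1-p}T^{-p\beta}$.*
3. *If $H=W(\alpha,r,L)$ with $r>2$, then $\int_{|t|\ge T}|\mathcal Ff|^2\le CT^{-a}$.*
4. *Let $H=W(\alpha,r,L)$. Let $m$ be an even $C^\infty$ function, zero on $[-T,T]$, with $|m(t)|+|tm'(t)|\le C'$. Then $|\int m\phi|\le CC'T^{-s(H)}$.*

**Proof.** Put $r'=r/(r-1)$.

1. For $M$ this is Hölder's inequality. For $r\le2$, the Hausdorff–Young inequality gives $W(\alpha,r,L)\subseteq M(\alpha,r',CL)$, and these classes have the same effective smoothness.

2. Use $\min(|\mathcal Ff|,\tau)\le|\mathcal Ff|^p\tau^{1-p}$ and $\tau(t)^{1-p}\le C\tau_0^{1-p}(|t|/T)^{p\beta}$.

3. In Setup II, $\|f^{(\alpha)}\|_2\le C$ and Plancherel's formula applies. In Setup I, define $K_0$ by $\mathcal FK_0(t)=\chi(2t)$ and let $g=f-f*(TK_0(T\cdot))$. Then $\mathcal Fg=\mathcal Ff$ for $|t|\ge T$, and $\|g\|_1\le C$. The Schwartz function $K_0$ has integral $1$ and vanishing moments of all positive orders. Taylor's formula and Minkowski's inequality therefore give $\|g\|_r\le CT^{-\alpha}$. By interpolation,
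$$\|g\|_2^2\le\|g\|_1^{2-r'}\|g\|_r^{r'}\le CT^{-\alpha r'}.$$

We can now bound $\|\mathcal Ff\|_1$, recalling that $|\mathcal Ff|\le1$. In case 1 take $T=1$. In case 2 use $|\mathcal Ff|\le|\mathcal Ff|^p$. In case 3 apply the Cauchy–Schwarz inequality on dyadic intervals and use $a>1$. Fourier inversion gives the other assertions of the first sentence.

4. Put $T_j=2^jT$ and $m_j(t)=m(t)(\chi(t/T_j)-\chi(2t/T_j))$, so that $m=\sum_{j\ge0}m_j$. Then
$$\int m_j\phi=\int m_j\mathcal Ff=T_j^{1-\alpha}\int f^{(\alpha)}(x)\Gamma_j(T_jx)\,dx,\qquad \Gamma_j(y)=\int m_j(T_ju)(iu)^{-\alpha}e^{-iuy}du .$$
The last integrand is supported by $1/2\le|u|\le2$. One integration by parts gives $|\Gamma_j(y)|\le CC'/(1+|y|)$, so $\|\Gamma_j\|_{r'}\le CC'$. By Hölder's inequality, $|\int m_j\phi|\le CC'T_j^{-\alpha+1/r}$. Sum over $j$. □

We shall use Bernstein's inequality for martingales (Freedman [11]). If $d_i$ are martingale differences with $|d_i|\le b$ and $\sum_iE(d_i^2\mid\text{past})\le v$, then $P(|\sum d_i|\ge u)\le2\exp\{-u^2/(2v+2bu/3)\}$. Integrating this bound gives
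$$\Big\|\sum d_i\Big\|_{(z)}\le C(\sqrt{zv}+zb),\qquad z\ge2.\tag{3.1}$$
Also, if $\|f\|_\infty\le\Lambda$ and $g\in\mathbb L_1\cap\mathbb L_2$ is real, Plancherel's formula gives
$$E_f\Big(\int g(t)\cos(tX_1)\,dt\Big)^2\le2\pi\Lambda\|g\|_2^2.\tag{3.2}$$

**Lemma 3.2** *Let $\|f\|_\infty\le\Lambda$. Let $F(t,y)$ be measurable and $C^2$ in $y$, with $F(\cdot,0)$ integrable and $|\partial_yF|,|\partial_y^2F|\le g(t)$, where $g\in\mathbb L_1\cap\mathbb L_2$. Then $Z=\int F(t,\sqrt n\,\xi(t))\,dt$ satisfies*
$$\|Z-E_fZ\|_{(z)}\le C(\Lambda)\big(\sqrt z\,\|g\|_2+z\|g\|_1/\sqrt n\big),\qquad z\ge2 .$$

**Proof.** We have $\sqrt n\,\xi=n^{-1/2}\sum_iY_i$, where $Y_i(t)=\cos(tX_i)-\phi(t)$ and $|Y_i|\le2$. Define $Z_i$ like $Z$, but with the term $Y_i$ omitted. Then $|Z-Z_i|\le2\|g\|_1/\sqrt n$. By Taylor's formula,
$$\Big|Z-Z_i-n^{-1/2}\int g_iY_i\Big|\le2\|g\|_1/n,$$
where the random function $g_i$ does not depend on $X_i$ and $|g_i|\le g$. By (3.2), the expectation of $(Z-Z_i)^2$ with respect to $X_i$ is at most $C(\|g\|_2^2/n+\|g\|_1^2/n^2)$.

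Let $E_i$ denote expectation given $X_1,\dots,X_i$. Since $E_iZ_i=E_{i-1}Z_i$, the martingale differences of $Z$ are $d_i=(E_i-E_{i-1})(Z-Z_i)$. Thus (3.1) applies with $b=4\|g\|_1/\sqrt n$ and $v=C(\|g\|_2^2+\|g\|_1^2/n)$. □

In the next two lemmas $B$ is fixed, $n\ge n_0(B)$, and
$$2\le z\le B\log n,\qquad \exp\big((\log n)^{2/3}\big)\le T\le n/z,\qquad \tau_0\ge n^{-1/2},\qquad \sigma=\sqrt{zT/n}.\tag{3.3}$$
We take $n_0(B)$ so large that $ze^{\sqrt z}\le\min(T,\sqrt n)$. In particular $z/\sqrt n\le\sigma\le1$.

**Lemma 3.3** *If $\|f\|_\infty\le\Lambda$, then $U=|\{t:\ |t|\ge T,\ |\xi(t)|>\tau(t)/2\}|$ satisfies $\|U\|_{(z)}\le C(\Lambda)T$.*

**Proof.** Put $\ell(t)=\log(e|t|/T)$ and $T'=Te^{\sqrt z}$. Hoeffding's inequality gives
$$P_f(|\xi(t)|>\tau(t)/4)\le2e^{-\ell(t)^4/32}.$$
For $|t|>T'$ we have $\ell^2\ge z$. By Minkowski's inequality, these frequencies contribute at most $\int_{|t|\ge T}2e^{-\ell^2/32}dt\le CT$ to $\|U\|_{(z)}$.

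The remaining part of $U$ is at most $Z=\int_{T\le|t|\le T'}(1-\chi(4\xi/\tau))\,dt$, and $E_fZ\le CT$ by the same tail bound. Since $\sqrt n\,\tau\ge1$, Lemma 3.2 applies with $g=C\,I(|t|\le T')$. It gives
$$\|Z-E_fZ\|_{(z)}\le C(\sqrt{zT'}+zT'/\sqrt n)\le CT.\qquad□$$

**Lemma 3.4** *Let $f$ belong to a class of either scale, with $\|f\|_\infty\le\Lambda$. Assume (3.3) and one of the following conditions:*

*(a) $\int_{|t|\ge T}\min(|\phi|,\tau)\le\mu\sigma$;*

*(b) $f\in W=W(\alpha,r,L)$ with $r>2$, $T^{-s(W)}\le\sigma$ and $T^{-a}\le\sigma\tau_0$.*

*Then $\|\hat f_{T,\tau_0}-f(0)\|_{(z)}\le C\sigma$. In case (a), $C$ depends only on $\Lambda$ and $\mu$.*

**Proof.** *The stochastic term.* Let $S=\{t:|t|\ge T,\ |\phi(t)|>\tau(t)/2\}$. Markov's inequality, combined with (a), or with (b) and Lemma 3.1(3), gives
$$|S|\le C\sigma/\tau_0\le C\sqrt{zT}\le CT.\tag{3.4}$$
If $|t|\ge2T$ and $w(t)>0$, then $|\phi_1(t)|>\tau(t)$, so $t\in S$ or $|\xi(t)|>\tau(t)/2$. Hence $V=\int w$ is at most $4T+|S|+U$, and $\|V\|_{(z)}\le CT$ by Lemma 3.3.

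Condition on the first half of the sample. Then $\hat f_{T,\tau_0}-(2\pi)^{-1}\int w\phi$ is an average of $n$ independent centered variables. They are bounded by $V$ and, by (3.2), have variance at most $\Lambda V$. Applying (3.1) conditionally, we get
$$\Big\|\hat f_{T,\tau_0}-\frac1{2\pi}\int w\phi\Big\|_{(z)}\le C\big\|\sqrt{zV/n}+zV/n\big\|_{(z)}\le C\sigma.\tag{3.5}$$
It remains to bound the random bias $b=\int(1-w)\phi$.

*The bias in case (a).* If $w(t)<1$, then $|t|>T$ and $|\phi_1(t)|<2\tau(t)$. So either $|\phi(t)|\le4\tau(t)$, or $t\in S$ and $|\phi(t)|\le2|\xi(t)|$. Therefore
$$|b|\le4\mu\sigma+2n^{-1/2}Z,\qquad Z=\int_S\sqrt{1+n\xi^2}\,dt .$$
We have $E_fZ\le\sqrt2\,|S|$. Lemma 3.2, with $g$ the indicator of $S$, and (3.4) give
$$\|Z\|_{(z)}\le C\big(|S|+\sqrt{z|S|}+z|S|/\sqrt n\big)\le C\sqrt{zT}.$$
Thus $\|b\|_{(z)}\le C\sigma$.

*The bias in case (b).* Here we must use cancellation between frequencies. Put $m_0(t)=1-\chi(t/T)$, so that $b=\int m_0\,\phi\,\chi(\phi_1/\tau)$. Apply Lemma 3.2 with $g=C|\phi|\,I(|t|\ge T)/(\sqrt n\,\tau_0)$. By Lemma 3.1,
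$$\|g\|_1\le C,\qquad \|g\|_2^2\le CT^{-a}/(n\tau_0^2)\le C\sigma/\sqrt n.$$
Since $z/\sqrt n\le\sigma$, we obtain $\|b-E_fb\|_{(z)}\le C\sigma$.

To bound $E_fb$, let $\zeta$ be standard Gaussian and put $\omega(t)=E\chi\big(\zeta/(\sqrt{2n}\,\tau(t))\big)$. This function does not depend on $f$. First,
$$|E_f\chi(\phi_1/\tau)-E_f\chi(\xi/\tau)|\le C|\phi|/\tau_0 .$$
Next, the variance of $Y_i(t)$ is $v(t)=(1+\phi(2t))/2-\phi(t)^2$. Replace the $Y_i(t)$ one at a time by independent $N(0,1/2)$ variables, as in Lindeberg's proof of the central limit theorem. Taylor's formula of order three shows that each replacement changes $E_f\chi(\xi/\tau)$ by at most $C|v-1/2|(n\tau)^{-2}+C(n\tau)^{-3}$. Now $n\tau^2\ge\tau_0$ and $n^2\tau^3\ge\sqrt n$. Hence
$$|E_f\chi(\phi_1(t)/\tau(t))-\omega(t)|\le C\Big(\frac{|\phi(t)|+|\phi(2t)|}{\tau_0}+\frac1{\sqrt n}\Big).$$
Multiply by $m_0|\phi|$ and integrate. The Cauchy–Schwarz inequality and Lemma 3.1 give
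$$\Big|E_fb-\int m_0\,\omega\,\phi\Big|\le C(T^{-a}/\tau_0+n^{-1/2})\le C\sigma .$$
Finally, $|t\omega'(t)|\le\sup_y|y\chi'(y)|\cdot|t\tau'(t)/\tau(t)|\le C$ for $|t|\ge T$. So Lemma 3.1(4) applies to $m=m_0\omega$ and gives $|\int m_0\omega\phi|\le CT^{-s(W)}\le C\sigma$. □

### 3.2 Proof of the upper bounds

For $\sigma=\sqrt{zT/n}$, direct computation gives
$$\sigma\ge(z/n)^{\kappa(s)}\iff T^{-s}\le\sigma,\tag{3.6}$$
and, for $M=M(\beta,p,L)$ with $p<1$,
$$\sigma\ge\Psi_{n,M}(z)\iff T\ge(n^p/z)^{1/(2p\beta+1)}\iff n^{-(1-p)/2}T^{-p\beta}\le\sigma.\tag{3.7}$$

**Proposition 3.5** *Fix $B$ and two classes $H,G$. For large $n$ and $2\le z\le B\log n$, there is an estimator $\hat f$ with*
$$\sup_{f\in H\cup G}\|\hat f-f(0)\|_{(z)}\le C\,\Psi_{n,H,G}(z).$$

**Proof.** Define $T$ by $\sigma=\Psi_{n,H,G}(z)$. Then $n^c\le T\le n/z$ for some $c>0$ and all large $n$. There are three cases.

If neither class is of type $M$ with $p<1$, take $\hat f_{T,\infty}$. Its bias is at most $C\sigma$ by (3.6) and Lemma 3.1(1) or (4). Its stochastic term is bounded as in (3.5), with $V\le4T$.

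If one class is of type $M$ with $p<1$ and the pair is not mixed, take $\tau_0=n^{-1/2}$. By (3.6), (3.7) and Lemma 3.1(1)–(2), condition (a) of Lemma 3.4 holds on both classes.

If the pair is mixed, define $\tau_0$ by
$$\tau_0^{1-p}T^{-p\beta}=\sigma .$$
Then $\tau_0\ge n^{-1/2}$ by (3.7), and (a) holds on $M$ by Lemma 3.1(2). By (3.6), both $T^{-s(W)}$ and $T^{-s_*}$ are at most $\sigma$. Hence, by (2.1),
$$(\sigma\tau_0)^{1-p}=\sigma^{2-p}T^{p\beta}\ge T^{p\beta-(2-p)s_*}=T^{-(1-p)a},$$
and (b) holds on $W$. □

**Proof of Theorem 2.1, sufficiency.** We drop the index $n$ from the rates. Condition (2.4) with $H=G$ gives $\rho_H\ge cn^{-1/2}$ for every $H$.

Take a pair with $\rho_H\ge\rho_G$ and put $z=2q(1+\log(\rho_H/\rho_G))$. Then $z\le2q\log n$ for large $n$. Multiplying the argument of any $\Psi$ by $2q$ changes its value by at most a constant factor. So Proposition 3.5 and (2.4) provide estimators $\hat g_1,\hat g_2$ with
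$$\sup_{H\cup G}\|\hat g_1-f(0)\|_{(z)}\le C_1\rho_H,\qquad \sup_G\|\hat g_2-f(0)\|_{(2q)}\le C\rho_G .$$
Let $\hat f_{H,G}$ be the point of $[\hat g_1-eC_1\rho_H,\ \hat g_1+eC_1\rho_H]$ closest to $\hat g_2$. Its $q$-th moment risk on $H$ is at most $C\rho_H^q$.

Now let $f\in G$. If the interval contains $f(0)$, the error is at most $|\hat g_2-f(0)|$. Otherwise it is at most $2|\hat g_1-f(0)|$, and
$$E_f\Big[|\hat g_1-f(0)|^q\,I\big(|\hat g_1-f(0)|>eC_1\rho_H\big)\Big]\le(eC_1\rho_H)^qe^{-z}\le C\rho_G^q .$$
Thus $\hat f_{H,G}$ attains both rates.

Choose one such estimator for each unordered pair, so that $\hat f_{H,G}=\hat f_{G,H}$. We combine them by a max–min rule, an idea used for unions of convex sets by Juditsky and Nemirovski [12]:
$$\hat f=\max_{H\in\mathcal H}\min_{G\in\mathcal H}\hat f_{H,G}.$$
For every $H\in\mathcal H$ we have $\min_G\hat f_{H,G}\le\hat f\le\max_G\hat f_{H,G}$. Hence $|\hat f-f(0)|^q\le\sum_G|\hat f_{H,G}-f(0)|^q$, and $\hat f$ attains $\rho_H$ on $H$. □

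**Proof of Theorem 2.3(1).** Let $z=2q\log n$, and let $C_0$ be the constant of Lemma 3.4(a) for $\mu=1$. Fix $H$. By Lemma 3.1(1)–(2), (3.6) and (3.7), for large $n$ there is $T_H\in\mathcal T$ with the following two properties. First, $\sigma_{T_H}\le C\psi_{n,H}$. Second, (a) holds on $H$ with $\mu=1$ and $\tau_0=n^{-1/2}$ for all $T\ge T_H$ in $\mathcal T$.

Let $f\in H$ with $\|f\|_\infty\le\Lambda$. By Markov's inequality, outside an event of probability at most $n^{-2q}\operatorname{card}\mathcal T$,
$$|\tilde f_T-f(0)|\le eC_0\sigma_T\qquad\text{for all }T\ge T_H\text{ in }\mathcal T.$$
When this holds, $\hat T\le T_H$ and $|f_n^*-f(0)|\le3eC_0\sigma_{T_H}$. On the exceptional event the error is at most $\Lambda$. This event contributes $O(n^{-2q}\log n)=o(\psi_{n,H}^q)$ to the risk. □

## 4 Lower bounds

We prove that (2.4) is necessary. Suppose that the rates are attainable. Since $q\ge1$, there are an estimator $\hat f$ and a constant $C_2$ such that, for large $n$,
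$$\sup_{f\in H}E_f|\hat f-f(0)|\le C_2\rho_H,\qquad H\in\mathcal H.$$
Take $H,G$ with $\rho_H\ge\rho_G$ and put $z=1+\log(\rho_H/\rho_G)$. The first lemma is a version of the constrained risk inequality of Brown and Low [2].

**Lemma 4.1** *Let $g\in G$. Let $Q$ be a finite mixture of laws $P_f$ with $f\in H$, all having the same value $f(0)=\theta$. If $E_g(dQ/dP_g)^2\le e^z$, then $\Delta=|\theta-g(0)|\le8eC_2\rho_H$.*

**Proof.** We may assume $\Delta>4C_2\rho_H$. Let $\Omega=\{|\hat f-\theta|<\Delta/2\}$. Markov's inequality gives $Q(\Omega)\ge1/2$ and $P_g(\Omega)\le2C_2\rho_G/\Delta$. By the Cauchy–Schwarz inequality,
$$1/4\le e^zP_g(\Omega)\le2eC_2\rho_H/\Delta.\qquad□$$

We now fix the functions used in the constructions. Let $g_1$ be the convolution of the uniform density on $[-\pi,\pi]$ with an even $C^\infty$ density supported by $[-1,1]$. Put $g_R=R^{-1}g_1(\cdot/R)$. Then $g_R=1/(2\pi R)$ on $[-2R,2R]$, and $g_R$ vanishes outside $[-5R,5R]$. If $R$ is an integer, $\mathcal Fg_R$ vanishes at the nonzero integers.

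Denote by $\|u\|_H$ the quantity $\|u^{(\alpha)}\|_r$ or $(\int|\mathcal Fu|^p|t|^{p\beta}dt)^{1/p}$, according to the type of $H$. It satisfies the triangle inequality up to a constant, and $\|g_R\|_H\to0$ as $R\to\infty$. So we can fix an integer $D$ and a number $\varepsilon_0>0$ such that, for every $H\in\mathcal H$,
$$\text{a density }\tfrac12(g_D+g_R)+u\text{ with }R\ge D\text{ and }\|u\|_H\le\varepsilon_0\text{ satisfies the inequality defining }H.\tag{4.1}$$
In Setup II we take $A_0=5D$. All densities constructed in that setup will vanish outside $[-5D,5D]$.

Let $K$ be a $C^\infty$ function supported by $[-1/2,1/2]$, with $K(0)=1$, $|K|\le1$ and $\int K=0$. Below, $\varepsilon\in(0,1)$ is a small constant and $n$ is large, both independently of $z$.

**Lemma 4.2** *If $z\le\log n$, then $\rho_H\ge c\Psi_{n,H}(z)$.*

**Proof.** We apply Lemma 4.1 with $g=g_D$.

Suppose first that $H$ is of type $W$, or of type $M$ with $p\ge1$. With $s=s(H)$ and $T=(n/z)^{1/(2s+1)}$, put $f=g_D+\varepsilon T^{-s}K(T\cdot)$. This is a density, and $\|f-g_D\|_H=\varepsilon\|K\|_H$, so $f\in H$. Moreover,
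$$E_g(dP_f/dP_g)^2=(1+2\pi D\varepsilon^2\|K\|_2^2\,z/n)^n\le e^z,\qquad \Delta=\varepsilon\Psi_{n,H}(z).$$

Now let $H=M(\beta,p,L)$ with $p<1$. Put
$$T=(n^p/z)^{1/(2p\beta+1)},\qquad k=\lfloor\sqrt{zT}\rfloor,\qquad m=\lceil\sqrt{T/z}\rceil .$$
Then $km\le2T$, $k/m\le z$ and $\sqrt{zT/n}=\Psi_{n,H}(z)$. For $j=1,\dots,k$, draw $l_j$ independently and uniformly from $\{(j-1)m+1,\dots,jm\}$. Set
$$f(x)=g_D(x)\Big(1+\frac{\varepsilon}{\sqrt n}\sum_{j=1}^k\cos(l_jx)\Big).$$
This is a density, because $k/\sqrt n\to0$ and $\mathcal Fg_D(l_j)=0$. We have $\int|\mathcal Fg_D(t\pm l_j)|^p|t|^{p\beta}dt\le CT^{p\beta}$. Since $y\mapsto y^p$ is subadditive,
$$\|f-g_D\|_H^p\le Ck\,\varepsilon^pn^{-p/2}T^{p\beta}\le C\varepsilon^p,$$
and so $f\in H$.

The functions $\cos(lx)$, $l=1,2,\dots$, are orthogonal in $\mathbb L_2(g_D)$, with squared norm $1/2$. Let $Q$ be the mixture of the laws $P_f$. The number $J$ of frequencies common to two independent draws is binomial with parameters $k$ and $1/m$. Therefore
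$$E_g\Big(\frac{dQ}{dP_g}\Big)^2=E\Big(1+\frac{\varepsilon^2J}{2n}\Big)^n\le\Big(1+\frac{e^{\varepsilon^2/2}-1}{m}\Big)^k\le e^{k/m}\le e^z .$$
For every draw, $\Delta=g_D(0)\varepsilon k/\sqrt n\ge c\Psi_{n,H}(z)$. □

For the main construction we need the following result.

**Lemma 4.3** (Andersson [1, Lemma 1], from Katz [13]) *Let $h\ge2$ be an integer and $k$ a prime power. There are real numbers $\theta_1,\dots,\theta_k$ such that*
$$\Big|\sum_{j=1}^ke^{i\nu\theta_j}\Big|\le(h-1)\sqrt k,\qquad \nu=1,\dots,k^h-2 .$$

**Lemma 4.4** *Let $W,M\in\mathcal H$ be a mixed pair with $s_*<s(W)$, and let $1\le z\le\log n$. There are densities $f_W\in W$ and $f_M\in M$ with*
$$f_M(0)-f_W(0)=\varepsilon(z/n)^{\kappa(s_*)},$$
*such that the likelihood ratio of either sample law with respect to the other has second moment at most $e^z$.*

**Proof.** *Construction.* Put
$$T=(n/z)^{1/(2s_*+1)},\qquad \delta=T^{-s_*}=(z/n)^{\kappa(s_*)},\qquad R=\begin{cases}T^a&\text{in Setup I,}\\ D&\text{in Setup II,}\end{cases}\qquad N=RT .$$
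Let $k$ be the power of $2$ satisfying
$$\delta^2T^aR\le k<2\delta^2T^aR.\tag{4.2}$$
In both setups $T^aR\ge T^{2\alpha}$. Since $s_*<\alpha-1/r$, it follows that $k\ge T^{2/r}$. Thus there is a fixed $h\ge2$ with $k^h-2\ge N$ for large $n$.

Take $\theta_j$ from Lemma 4.3 and put $S_\nu=\sum_j\cos(\nu\theta_j)$. Then $S_0=k$, and $|S_\nu|\le C\sqrt k$ for $1\le|\nu|\le N$. With $v(y)=\chi(2y)$, define
$$u(x)=\frac{\varepsilon\delta}{k}\sum_{\nu\in\mathbb Z}v(\nu/N)\,S_\nu\,K(Tx-\nu).$$
The supports of the terms have disjoint interiors. The term $\nu=0$ is $u_0(x)=\varepsilon\delta K(Tx)$. Let $u_1=u-u_0$ and $f_0=(g_D+g_R)/2$, and set
$$f_W=f_0+u_1,\qquad f_M=f_0+u_1+u_0 .$$
The difference at $0$ is $\varepsilon\delta$, as required.

*Both functions are densities.* The functions $u_0$ and $u_1$ have integral zero. The function $u_1$ is supported by $[-2R,2R]$, where $f_0\ge1/(4\pi R)$. By (4.2) and $R\le T^a$,
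$$\|u_1\|_\infty\le C\varepsilon\delta/\sqrt k\le C\varepsilon(T^aR)^{-1/2}\le C\varepsilon/R .$$
On $[-1/(2T),1/(2T)]$, which contains the support of $u_0$, we have $u_1=0$, $f_0\ge1/(4\pi D)$ and $|u_0|\le\delta\to0$. So $f_W$ and $f_M$ are nonnegative, and both exceed $1/(8\pi D)$ on this interval.

*The density $f_W$ belongs to $W$.* There are at most $2N$ terms in $u_1$, each supported by an interval of length $1/T$. Hence
$$\|u_1^{(\alpha)}\|_r\le C\varepsilon(T^aR)^{-1/2}\,T^\alpha R^{1/r}.$$
In Setup I the right-hand side is $C\varepsilon T^{\alpha-a(1-1/r)}=C\varepsilon$. In Setup II it is $C\varepsilon D^{1/r-1/2}$. We conclude by (4.1).

*The density $f_M$ belongs to $M$.* By Poisson's formula,
$$E_N(y):=\sum_\nu v(\nu/N)e^{-i\nu y}=N\sum_{l\in\mathbb Z}\mathcal Fv\big(N(y+2\pi l)\big).$$
Since $p<1$ and $\mathcal Fv$ decreases rapidly, the integral of $|E_N|^p$ over a period is at most $CN^{p-1}$. Since $\mathcal FK$ also decreases rapidly, summing over periods gives
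$$\int|\mathcal FK(y)|^p|y|^{p\beta}|E_N(y+\theta)|^p\,dy\le CN^{p-1},\qquad\text{uniformly in }\theta .$$
Now
$$\mathcal Fu(t)=\frac{\varepsilon\delta}{2kT}\,\mathcal FK(t/T)\sum_{j=1}^k\big[E_N(t/T-\theta_j)+E_N(t/T+\theta_j)\big].$$
By subadditivity, (4.2) and (2.1),
$$\|u\|_M^p\le C\Big(\frac{\varepsilon\delta}{kT}\Big)^pT^{1+p\beta}\,kN^{p-1}=C\varepsilon^p\delta^pT^{p\beta}\Big(\frac kR\Big)^{1-p}\le C\varepsilon^p\delta^{2-p}T^{p\beta+(1-p)a}=C\varepsilon^p .$$
Again (4.1) applies.

*The two laws are close.* The densities differ only by $u_0$, and both exceed $1/(8\pi D)$ on its support. In either order, the second moment of the likelihood ratio is at most
$$\big(1+8\pi D\varepsilon^2\|K\|_2^2\,\delta^2/T\big)^n\le e^z,$$
because $n\delta^2/T=z$ and $\varepsilon$ is small. □

**Proof of Theorem 2.1, necessity.** Lemma 4.2, applied to two equal classes, gives $\rho_G\ge c\varphi_{n,G}\ge cn^{-1/2}$ for every $G$. Since $\rho_H\le1$, we have $z\le\log n$ for every pair and all large $n$.

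Lemma 4.2 then gives $\Psi_{n,H}(z)\le C\rho_H$. Also,
$$\Psi_{n,G}(z)\le\sqrt z\,\varphi_{n,G}\le Ce^{z-1}\rho_G=C\rho_H .$$
It remains to bound $(z/n)^{\kappa(s_*)}$ for a mixed pair. If $s_*\ge s(W)$, this term is at most $\Psi_{n,W}(z)$, which has just been bounded. If $s_*<s(W)$, Lemmas 4.4 and 4.1 bound it by $C\rho_H$, whichever of the two classes is $H$. This proves (2.4).

For the last assertion of the theorem, let $\rho_n$ be the $q$-th root of the unnormalized minimax risk over $H\cup G$. Sufficiency gives $\rho_n\le C\Psi_{n,H,G}(1)$. The pair $(\rho_n,\rho_n)$ is attainable, so necessity gives the reverse inequality. □

## 5 Adaptive rates

**Proof of Theorem 2.3(2).** Suppose that $\rho_G=n^{-\varepsilon}\varphi_{n,H}$ and $\rho_H=o(\psi_{n,H})$ are attainable. Replacing $\rho_H$ by $\max(\rho_H,\varphi_{n,H})$ preserves both properties. Then $\log(\rho_H/\rho_G)\ge\varepsilon\log n$, and (2.4) gives $\rho_H\ge c\psi_{n,H}$. This is a contradiction. □

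**Proof of Theorem 2.2.** 1. The optimal rate over the union is given by Theorem 2.1. Since $s_*<\min(s(W),s(M))$, for large $n$ we have
$$\Psi_{n,W,M}(z)=(z/n)^{\kappa(s_*)},\qquad 1\le z\le\log n .$$
For each of the two proposed pairs of rates, the argument of $\Psi$ in (2.4) is at most $\log n$. So (2.4) holds and both pairs are attainable. The last assertion follows as in the preceding proof, with $n^{-\kappa(s_*)}$ and $\psi_n^*$ in place of $\varphi_{n,H}$ and $\psi_{n,H}$.

2. For a pair that is not mixed, the optimal rate over the union is $\max(\varphi_{n,W},\varphi_{n,M})$. For a mixed pair it is slower than both exactly when $s_*<\min(s(W),s(M))$. Put $\bar s=a/2-1/4$. Formula (2.1) can be written as a convex combination with positive weights:
$$s_*=\frac{2(1-p)}{2-p}\,\bar s+\frac p{2-p}\,s(M).$$
Hence $s_*<\min(s(W),s(M))$ implies $\bar s<s(W)$. Conversely, it holds if $\bar s<s(W)=s(M)$. For all large $\alpha$ we can choose $\beta>0$ with $s(M)=s(W)$. It remains to decide when $\bar s<\alpha-1/r$.

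In Setup I, $\bar s=\alpha r/(2(r-1))-1/4$. Since $r>2$, the inequality holds for all large $\alpha$. In Setup II, $\bar s=\alpha-1/4$, and the inequality holds if and only if $r>4$. □
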